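\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\setlist[enumerate]{left=0pt,label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathbb U}

\title{Safeguarded MPPI with a model ensemble: exponential stability, polynomial gain and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies model predictive path integral (MPPI) control when the plant is only known to be close to one of $K$ nonlinear models. That model must be globally Lipschitz, and from every state a random rollout of it must meet a quadratic cost bound with probability at least $p$. The other models are arbitrary. We assume no convexity, unique minimizer, linear parameterization or persistent excitation. For a safeguarded variant of MPPI that reweights the models online, we prove global exponential input-to-state stability in mean square. For a fixed Lipschitz constant, cost bound and horizon, it uses $O(1/p)$ input sequences per step, each simulated on all models, and its gain is at most $(2K/p)^{O(1/p)}$. The gain is thus polynomial in $K$, whereas optimistic and certainty-equivalent MPC can have a gain exponential in $K$. The exponent has the best possible order: for integer $1/p\ge4$ and $K\ge p^{-8}$, there are ensembles on which every controller has gain $K^{\Omega(1/p)}$. In the same range, the worst-case dwell time needed to stabilize a plant that switches among such models is $\Theta(p^{-1}\log K)$.
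\end{abstract}

\section{Introduction}

Model predictive path integral (MPPI) control replaces the optimizer of model predictive control (MPC) by a batch of simulated rollouts \citep{williams2018}. It needs only a simulator, so it is often used with learned models or physics engines whose parameters are poorly known. A common response is to simulate a whole ensemble of models \citep{chua2018,abraham2020,vahs2026}. If the plant is unstable, every step spent trusting a wrong model can multiply the state by a constant. The time needed to sort out the ensemble therefore appears in the exponent of the closed-loop gain.

The stability theory of MPPI does not yet cover this situation. \citet{lei2026} combine a cost domination condition with a condition on prior coverage, and obtain semi-global practical recurrence for nonconvex and nonsmooth problems with a unique minimizer. Their model is exact, their guarantee concerns a finite time interval, and they name model uncertainty and stronger stability as the next questions. Other results on convergence \citep{fiedler2026} and stability \citep{yoon2026a,yoon2026b,ito2026,yan2026} also take the model as known. Robust variants treat deviations from one nominal model \citep{gandhi2021,yoon2026c}.

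Adaptive control offers two routes to large uncertainty. (1) Switching schemes try candidates one after another and need little structure \citep{morse1996,angeli2002,hespanha2003}. They may try all $K$ candidates, and explicit bounds for nonlinear plants are exponential in the number of destabilizing ones \citep{li2023}. When the candidates form a grid in $D$ parameters, this is doubly exponential in $D$. (2) Sharper bounds use additional structure, such as linear dynamics \citep{rantzer2021,chen2021}, a linear parameterization with episodic resets \citep{kakade2020}, or a robust controller for every model together with a competitive rule for selecting consistent models \citep{ho2021}. The closest result is that of \citet{muehlebach2025}, who obtain regret logarithmic in $K$ for nonlinear models under a persistence of excitation condition. We know of no gain bound polynomial in $K$ for general nonlinear ensembles without such a condition.

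This paper proves one, and shows that its exponent is set by prior coverage. Let $p$ be a lower bound on the probability that a random rollout of the correct model meets the cost domination bound. Then $1/p$ is, up to constants, both a sufficient sample size and the worst-case number of time steps that each bit of model uncertainty costs. The contributions are as follows.
\begin{enumerate}
\item A safeguarded MPPI scheme is shown to be globally exponentially input-to-state stable in mean square (Theorem~\ref{thm:main}). The correct model must be globally Lipschitz and have coverage $p$, with known constants, and the other models are arbitrary. With the remaining constants fixed, the gain is at most $(2K/p)^{O(1/p)}$ in every state dimension. For Lipschitz families with $D$ bounded parameters, which may enter nonlinearly, it is singly exponential in $D$ (Corollary~\ref{cor:param}).
\item For integer $1/p\ge4$ and $K\ge p^{-8}$, a worst-case lower bound $K^{\Omega(1/p)}$ is proved for all causal controllers, including randomized ones with unlimited computation (Theorem~\ref{thm:lower}).
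\item The two bounds determine, up to constants and in the worst case, how often the plant may switch between models, and how fast the metric entropy of an infinite family may grow with the size of the state (Corollary~\ref{cor:entropy}).
\end{enumerate}

Several ingredients are borrowed. The weight update is that of weighted majority with fixed share \citep{littlestone1994,herbster1998}. The count $p^{-1}\log K$ and its lower bound have counterparts in multiclass prediction with bandit feedback \citep{auer1999,kakade2008,long2020}. Favoring models that promise a low cost goes back to \citet{kumar1982}, and rejecting candidates whose promise fails appears in \citet{safonov1997} and \citet{jiang2017}. The free end time and the retained warm start come from \citet{michalska1993} and \citet{scokaert1999}. What we add is an ensemble cost that makes the counting argument work in a receding-horizon loop, without resets and without a known disturbance bound.

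\textit{Notation}: Norms are Euclidean and $\log$ is the natural logarithm. A function $g$ of $(x,u)$ is $L$-Lipschitz if $\|g(x,u)-g(y,v)\|\le L(\|x-y\|+\|u-v\|)$. The shift of $\bu=(u_0,\dots,u_{N-1})$ is $\mathsf S\bu:=(u_1,\dots,u_{N-1},0)$. The set of probability vectors on $\{1,\dots,K\}$ is $\Delta_K$, and $w(\mathcal A):=\sum_{i\in\mathcal A}w_i$. The indicator of a statement is $\mathbf 1\{\cdot\}$.

\section{Problem Setting and Algorithm}

\subsection{System Dynamics and Optimization Problem}

Let $\U\subseteq\R^m$ be closed and convex with $0\in\U$. The controller is given Borel measurable models $f_1,\dots,f_K:\R^n\times\U\to\R^n$ and observes the state of the plant
\begin{equation}
x_{t+1}=f_{i_t}(x_t,u_t)+e_t,\qquad \|e_t\|\le\eta\|x_t\|+d_t .
\label{eq:plant}
\end{equation}
The index sequence $(i_t)$ is deterministic and unknown, and the main case is a constant index. The error $e_t$ contains a relative mismatch of size $\eta$, specified below, and a disturbance of unknown size $d_t\ge0$. Both $e_t$ and $d_t$ may depend on the past and on $u_t$.

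Fix a horizon $N\ge1$ and constants $L\ge1$, $\gamma\ge1$ and $p\in(0,1]$, all known to the controller, and put
\begin{equation}
\Gamma:=16\gamma^2,\qquad \Lambda:=L^N\sqrt{N+\Gamma},\qquad \eta:=\frac{1}{10\Lambda\sqrt\Gamma},\qquad h:=1+\log(4L^2\Gamma^2).
\label{eq:const}
\end{equation}
Throughout, the stage cost satisfies $\ell(x,u)\ge\|x\|^2+\|u\|^2$, and $\sqrt\ell$ is $L$-Lipschitz. The cost of $\bu\in\U^N$ under model $i$ is
\begin{equation}
J_i(x,\bu):=\min_{0\le k\le N}\Big\{\sum_{l=0}^{k-1}\ell(\hat x_l,u_l)+\Gamma\|\hat x_k\|^2\Big\},
\qquad \hat x_0=x,\quad \hat x_{l+1}=f_i(\hat x_l,u_l).
\label{eq:cost}
\end{equation}
It is computed from one rollout, and there is no terminal constraint. We call model $i$ \emph{admissible} if it satisfies the next two assumptions.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The map $f_i$ is $L$-Lipschitz and $f_i(0,0)=0$.
\end{assumption}

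\begin{assumption}[Prior coverage]\label{ass:cov}
The prior $P_x$, a distribution on $\U^N$ that depends measurably on $x$, satisfies
$P_x\{\bu: J_i(x,\bu)\le\gamma\|x\|^2\}\ge p$ for all $x\in\R^n$.
\end{assumption}

\begin{remark}[Discussion of Assumptions 1 and 2]
Only the models $f_{i_t}$ that occur in \eqref{eq:plant} need to be admissible. The others may be discontinuous or unstabilizable. Assumption~\ref{ass:cov} merges the cost domination and coverage conditions of \citet{lei2026}. It asks that a sample meet the domination bound, which is less than being near the minimizer. On the other hand, our assumptions are global and quadratic, while theirs are semi-global. Proposition~\ref{prop:cov} derives Assumption~\ref{ass:cov} from cost domination.
\end{remark}

\subsection{Safeguarded MPPI Algorithm with a Model Ensemble}

The controller stores model weights $w\in\Delta_K$ and a warm start $\bar\bu$. Its parameters are
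\begin{equation}
q:=\frac p4,\qquad b:=\frac q\Gamma,\qquad c:=\frac{2h}{b}=\frac{128\gamma^2h}{p},\qquad \alpha:=\frac1{24\gamma c}.
\label{eq:par}
\end{equation}
The \emph{ensemble cost} is defined by $F(0,\bu,w):=0$ and, for $x\ne0$,
\begin{equation}
\frac1{F(x,\bu,w)}:=\max\Big\{\sum_{i=1}^K\frac{Q_i}{J_i(x,\bu)}:\ Q\in\Delta_K,\ Q_i\le\frac{w_i}{q}\text{ for all }i\Big\}.
\label{eq:F}
\end{equation}
Thus $F$ is the harmonic mean of the costs over the most favorable fraction $q$ of the ensemble, and it is found by sorting. The right side of \eqref{eq:F} is a conditional value-at-risk \citep{rockafellar2000} of $1/J_i$. Given samples $\bu^{(1)},\dots,\bu^{(M)}$ and a temperature $\lambda>0$, the MPPI average is
\begin{equation}
\bu^{\rm av}:=\sum_{j=1}^M\omega_j\bu^{(j)},\qquad \omega_j\propto\exp\big(-F(x_t,\bu^{(j)},w_t)/\lambda\big),\qquad \sum_j\omega_j=1 .
\label{eq:avg}
\end{equation}
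Once a plan $\bu_t$ has been chosen and $x_{t+1}$ observed, two sets of models are penalized:
\begin{align}
\mathcal A_t&:=\big\{i:\ \text{fewer than $pM/2$ samples have } J_i(x_t,\bu^{(j)})\le\gamma\|x_t\|^2\big\},\label{eq:A}\\
\mathcal B_t&:=\big\{i:\ J_i(x_t,\bu_t)<\Gamma\|x_t\|^2\ \text{ and }\ J_i(x_{t+1},\mathsf S\bu_t)>J_i(x_t,\bu_t)-\tfrac12\|x_t\|^2\big\}.\label{eq:B}
\end{align}
Models in $\mathcal A_t$ appear to violate Assumption~\ref{ass:cov}. Models in $\mathcal B_t$ promised progress that did not occur. The update is
\begin{equation}
\tilde w_i:=w_{t,i}\,(1-b)^{\mathbf 1\{i\in\mathcal A_t\}}\,2^{-\mathbf 1\{i\in\mathcal B_t\}},\qquad
Z_t:=\sum_i\tilde w_i,\qquad
w_{t+1,i}:=(1-\alpha)\frac{\tilde w_i}{Z_t}+\frac\alpha K .
\label{eq:update}
\end{equation}
Algorithm~\ref{alg} collects these steps. It uses $K(M+3)$ rollouts per time step.

\begin{algorithm}[t]
\caption{Safeguarded MPPI with a model ensemble}\label{alg}
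\DontPrintSemicolon
Choose $M$ and $\lambda>0$. Set $w_0\gets(1/K,\dots,1/K)$ and $\bar\bu_0\gets0$\;
\For{$t=0,1,2,\dots$}{
Draw $\bu^{(1)},\dots,\bu^{(M)}$ independently from $P_{x_t}$ and compute \eqref{eq:avg}\;
Let $\bu_t$ be the first minimizer of $F(x_t,\cdot,w_t)$ in the list $0,\ \bu^{\rm av},\ \bar\bu_t,\ \bu^{(1)},\dots,\bu^{(M)}$\;
Apply the first input $u_t$ of $\bu_t$ and observe $x_{t+1}$\;
Set $\bar\bu_{t+1}\gets\mathsf S\bu_t$ and compute $w_{t+1}$ from \eqref{eq:A}--\eqref{eq:update}\;
}
\end{algorithm}

\begin{remark}[The safeguard]
A unique minimizer cannot be expected for an ensemble. For the models $x^+=2x\pm u$ with equal weights, $F$ is even in $\bu$, and averaging two good plans can give zero. The algorithm therefore accepts the average only when no other candidate is better. The proofs use no further property of the average. The results hold at every temperature, and also when the best candidate is always applied, as in predictive sampling \citep{howell2022}. They make no claim about the average without the safeguard.
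\end{remark}

\section{Main Results}

Section~\ref{sec:cov} relates Assumption~\ref{ass:cov} to cost domination. Section~\ref{sec:lyap} constructs a Lyapunov function from the ensemble cost and the weight of the correct model. Section~\ref{sec:stab} deduces stability, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\subsection{Prior Coverage from Cost Domination}\label{sec:cov}

A map $f$ is \emph{cost dominated} with constant $\gamma_0\ge1$ if, for all $x$ and $H$, some inputs in $\U$ give $\sum_{l<H}\ell(x_l,u_l)\le\gamma_0\|x\|^2$ along its trajectory from $x$. This is the usual condition for MPC without terminal constraints \citep{grimm2005,grune2012}. We also consider batches that are not redrawn. A \emph{batch rule} assigns $M$ input sequences to each state. It \emph{covers} model $i$ if, at every $x$, at least $pM/2$ of them satisfy $J_i(x,\bu)\le\gamma\|x\|^2$.

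\begin{proposition}[Coverage]\label{prop:cov}
Let $\gamma=4\gamma_0$ and $N\ge\Gamma$, and put
\[
\nu:=\frac1{16N\Lambda\Gamma},\qquad p:=\big\lceil 8N\Lambda\sqrt{\gamma_0m}\,\big\rceil^{-mN}.
\]
For $\bv\in[-\sqrt{\gamma_0},\sqrt{\gamma_0}]^{mN}$, let $\bu(x,\bv)$ be the projection of $\|x\|\bv$ onto $\U^N$. Let $P_x$ be its law for uniform $\bv$. Suppose that $f_i$ satisfies Assumption~\ref{ass:lip} and that
\begin{equation}
\|f_i(x,u)-f(x,u)\|\le\nu(\|x\|+\|u\|)\quad\text{for all }x,u
\label{eq:close}
\end{equation}
for some $f$ that is cost dominated with constant $\gamma_0$. Then $f_i$ is admissible.

Moreover, let $\delta\in(0,1)$ and draw $M\ge(8/p)\log(1/(p\delta))$ independent uniform vectors $\bv^{(j)}$ once. With probability at least $1-\delta$, the rule $x\mapsto(\bu(x,\bv^{(j)}))_{j\le M}$ covers all such models simultaneously.
\end{proposition}

This value of $p$ is a worst-case estimate. It does not depend on $n$ or $K$, and a better prior can give a much larger value.

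\subsection{Lyapunov Decrease}\label{sec:lyap}

Define
\begin{equation}
V_t:=F(x_t,\bar\bu_t,w_t),\qquad \Psi_t:=V_t\,w_{t,i_t}^{-c},\qquad G:=(K/\alpha)^c=(24\gamma cK)^c .
\label{eq:Psi}
\end{equation}
The costs lie between $\|x\|^2$ and $\Gamma\|x\|^2$, and the weights lie between $\alpha/K$ and $1$. Hence
\begin{equation}
\|x_t\|^2\le V_t\le\Psi_t\le GV_t\le G\Gamma\|x_t\|^2 .
\label{eq:sandwich}
\end{equation}
Call step $t$ \emph{regular} if $w_t(\mathcal A_t)\le1/2$ and $w_t(\mathcal B_t)\le b$.

\begin{proposition}[One-step decrease]\label{prop:step}
The following statements hold for every realization of the samples.
\begin{enumerate}
\item If step $t$ is regular and $x_t\ne0$, then $V_{t+1}\le e^{-1/(6\gamma)}V_t$, whatever the plant is.
\item If step $t$ is not regular, then $Z_t\le1-b/2$.
\item If $f_{i_t}$ satisfies Assumption~\ref{ass:lip}, then
\begin{equation}
\Psi_{t+1}\le\exp\Big(-\frac1{12\gamma}+4h\,\mathbf 1\{i_t\in\mathcal A_t\}\Big)\,G^{\mathbf 1\{i_{t+1}\ne i_t\}}\,\Psi_t+\frac{Ge^h}{\eta^2}\,d_t^2 .
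\label{eq:drift}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}[Interpretation]
At each step either the ensemble cost contracts or a fraction of order $p$ of the weight is removed. In the second case an unpenalized model gains relative weight, which it can do only about $p^{-1}\log K$ times. The cap in \eqref{eq:F} produces this alternative. The fraction $q$ is small enough that some sample is endorsed by that much of the ensemble. It is also large enough that a few overconfident models cannot dictate the plan.

The logarithm of $\Psi_t$ is $\log V_t$ plus $c$ times the Kullback--Leibler divergence of the point mass at $i_t$ from $w_t$. This divergence replaces the squared parameter error of classical adaptive control, so no parameterization is needed. The correct model need never be identified.
\end{remark}

\subsection{Global Exponential Stability}\label{sec:stab}

We say that $(i_t)$ has \emph{dwell time} $\tau$ if any two times $t$ with $i_{t+1}\ne i_t$ are at least $\tau$ apart.

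\begin{theorem}[Stability with polynomial gain]\label{thm:main}
Consider \eqref{eq:plant} under Algorithm~\ref{alg} with any $\lambda>0$ and $M\ge40h/p$. Suppose that $f_{i_t}$ is admissible for every $t$, and put $\rho:=e^{-1/(24\gamma)}$.
\begin{enumerate}
\item If $i_t$ is constant, then for all $x_0\in\R^n$ and $t\ge0$,
\begin{equation}
\E\|x_t\|^2\le G\Big(\Gamma\rho^t\|x_0\|^2+\frac{e^h}{\eta^2}\sum_{k=0}^{t-1}\rho^{\,t-1-k}\,\E d_k^2\Big),
\label{eq:iss}
\end{equation}
where $G=(24\gamma cK)^c$ and $c=128\gamma^2h/p$.
\item If also $d_t\equiv0$, then for every $\delta\in(0,1)$,
\[
\mathbb P\big(\|x_t\|^2\le\delta^{-1}G\Gamma\rho^t\|x_0\|^2\ \text{ for all }t\ge0\big)\ge1-\delta .
\]
\item If $(i_t)$ has dwell time $\tau\ge48\gamma\log G$, then \eqref{eq:iss} holds with $G^2$ and $\sqrt\rho$ in place of $G$ and $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation and comparison]
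For fixed $L$ and $\gamma$, we have $\log G=O(p^{-1}\log(2K/p))$. The number $M$ of input sequences, the decay rate $\rho$ and the tolerated mismatch $\eta$ do not depend on $K$. In contrast with the recurrence result of \citet{lei2026}, one sample size serves all initial states, confidence levels and times, and without disturbances the state converges to the origin almost surely.

For an unstable plant with bounded inputs, Assumption~\ref{ass:cov} may hold only for $\|x\|\le r$. Statement (2) then remains true when $G\Gamma\|x_0\|^2\le\delta r^2$, as its proof shows.
\end{remark}

\begin{corollary}[Nonlinear parameterizations]\label{cor:param}
Let $f_\theta$, for $\theta$ in the unit ball of $\R^D$, satisfy Assumption~\ref{ass:lip} and
\[
\|f_\theta(x,u)-f_{\theta'}(x,u)\|\le L_\Theta\|\theta-\theta'\|(\|x\|+\|u\|)
\]
with $L_\Theta>0$. Let the plant be $x_{t+1}=f_{\theta^\star}(x_t,u_t)+\xi_t$, where only $f_{\theta^\star}$ is assumed to be cost dominated with constant $\gamma_0$. Use the prior and constants of Proposition~\ref{prop:cov} with $N=\lceil\Gamma\rceil$, let $M\ge40h/p$, and take a smallest $(\nu/L_\Theta)$-net of the ball as the ensemble. Then \eqref{eq:iss} holds with $d_t=\|\xi_t\|$ and
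\[
\log G\le C\,D\log(2+L_\Theta),
\]
where $C$ depends only on $L$, $\gamma_0$ and $m$.
\end{corollary}

Drawing the batch once, as in Proposition~\ref{prop:cov}, gives guarantees for every trajectory.

\begin{proposition}[Fixed batch]\label{prop:fixed}
Replace the sampling step of Algorithm~\ref{alg} by a batch rule. Suppose that every $f_{i_t}$ satisfies Assumption~\ref{ass:lip} and is covered by the rule.
\begin{enumerate}
\item Statements (1) and (3) of Theorem~\ref{thm:main} hold without expectations.
\item Suppose that $i_t$ is constant and $d_t\le\bar d$ for a known $\bar d>0$. Use $\alpha=0$ in \eqref{eq:update}, and keep the weights unchanged whenever $\eta\|x_t\|<\bar d$. Then $\limsup_{t\to\infty}\|x_t\|^2\le e^h\bar d^{\,2}/\eta^2$, which does not depend on $K$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds for All Controllers}\label{sec:lower}

The factor $1/p$ in the exponent might look like an artifact of random search. The next result shows that no controller avoids it. A controller here is any causal, possibly randomized, map from observed states to inputs, designed with full knowledge of the ensemble.

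\begin{theorem}[Lower bound]\label{thm:lower}
Let $1/p\ge4$ be an integer and let $K\ge p^{-8}$. Take $n=1$, $\U=\R^m$ with $m=\lceil\log_2(1/p)\rceil$, and $\ell(x,u)=x^2+\|u\|^2$. There are a prior, an integer $T\ge(\log K)/(4p)$ and $K$ models, all admissible with $L=20$, $\gamma=2$, coverage $p$ and any $N$, with the following property.

For every controller and every integer $j\ge1$, there is an index sequence, constant on consecutive blocks of $T$ steps, for which the plant \eqref{eq:plant} with $e_t\equiv0$ and $x_0=1$ satisfies
\begin{equation}
\E\,x_{jT}^2\ge\big(\tfrac14K^{1/(4p)}\big)^j .
\label{eq:lower}
\end{equation}
For $j=1$ the index can be taken constant.
\end{theorem}

\begin{remark}[Sharpness]
Fix $L\ge20$ and $\gamma\ge2$, and let $p$ and $K$ be as in Theorem~\ref{thm:lower}. Over ensembles of admissible models, the worst-case value of the best achievable overshoot $\sup_t\E\|x_t\|^2/\|x_0\|^2$ is $K^{\Theta(1/p)}$. Letting $j\to\infty$ in \eqref{eq:lower} shows that no bound uniform over index sequences holds at dwell time $(\log K)/(4p)$. The critical dwell time is therefore $\Theta(p^{-1}\log K)$. Particular ensembles may of course be easier.
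\end{remark}

\citet{xie2000} asked how much uncertainty feedback can handle, and found the critical Lipschitz constant for scalar plants $x^+=g(x)+u$ with bounded disturbances. Our bounds give an answer of a different kind, up to constants, for general families. For a family $\mathcal F$ of models, let $K(r)\in\mathbb N\cup\{\infty\}$ be the least number of members such that each $f\in\mathcal F$ is within $\eta\|x\|$ of one of them on $\{\|x\|\le r,\ \|u\|^2\le\Gamma\|x\|^2\}$. Define its entropy growth rate by
\[
\mathcal H(\mathcal F):=\liminf_{r\to\infty}\frac{\log K(r)}{\log r}.
\]

\begin{corollary}[Critical entropy growth]\label{cor:entropy}
Consider families whose members all satisfy Assumption~\ref{ass:lip} and are covered by one batch rule, and plants $x_{t+1}=f(x_t,u_t)$ with unknown $f\in\mathcal F$.
\begin{enumerate}
\item If $\mathcal H(\mathcal F)<p/(64\gamma^2h)$, then one deterministic controller drives every such plant exponentially to the origin from every initial state.
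\item For every integer $1/p\ge4$, there is such a family with $L=20$, $\gamma=2$ and $\mathcal H(\mathcal F)\le6p$ for which every deterministic controller has an unbounded trajectory on some member.
\end{enumerate}
\end{corollary}

\section{Example}\label{sec:ex}

The plants behind Theorem~\ref{thm:lower} also show how the standard schemes fail. Let $n=1$, $\U=\R^m$ and $\ell=x^2+\|u\|^2$. Choose points $z_1,\dots,z_A$ in the unit ball of $\R^m$ at mutual distance at least $1/2$. Let $P_x$ be uniform on the $A$ sequences $(|x|z_a,0,\dots,0)$. For $x\ne0$, call $k(x):=\lfloor\log_2|x|+1/2\rfloor$ the scale of $x$. To a labeling $\theta:\mathbb Z\to\{1,\dots,A\}$ associate
\begin{equation}
\mathcal Z_\theta:=\big\{(x,|x|z_{\theta(k(x))}):x\ne0\big\},\qquad
f_\theta(x,u):=\min\big\{2|x|,\ 20\operatorname{dist}((x,u),\mathcal Z_\theta)\big\},
\label{eq:lock}
\end{equation}
where distance is measured in the norm $|x|+\|u\|$. By Lemma~\ref{lem:lock}, $f_\theta$ is admissible with $L=20$, $\gamma=2$ and $p=1/A$. At $x=2^t$ it depends only on $\theta(t)$, and it doubles the state unless $\|u/x-z_{\theta(t)}\|<1/10$.

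Take $m=1$, $A=2$, $z_1=1$ and $z_2=1/2$. Model $K$ is the plant and has label $1$ at all scales. For $i<K$, model $i$ has label $2$ at scale $i-1$ and label $1$ elsewhere. Consider two exact MPC schemes based on \eqref{eq:cost}. The optimistic one minimizes jointly over inputs and over models consistent with the data. The certainty-equivalent one uses the consistent model of smallest index.

Start at $x_0=1$, and suppose that $t\le K-2$ and $x_k=2^k$ for $k\le t$. Model $t+1$ is still consistent, and it offers cost at most $1.25x_t^2$. A first input that prevents the plant from doubling has $|u|>0.9x_t$, so it costs more than $1.81x_t^2$ under every model. The optimistic scheme therefore produces $x_{t+1}=2^{t+1}$. The certainty-equivalent scheme does the same when it uses model $t+1$. That model then predicts $\Gamma x_{t+1}^2\le x_t^2/4$ and is falsified, so by induction it is the model used at time $t$. Both schemes reach
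\[
x_{K-1}^2=4^{K-1}.
\]
For Algorithm~\ref{alg}, Theorem~\ref{thm:main} gives $\sup_t\E x_t^2\le64(48cK)^c$ with an absolute constant $c$. We have not optimized it, and here $c\approx1.7\times10^4$, so the comparison of the two bounds is asymptotic in $K$.

\section{Conclusions}

A safeguarded form of MPPI stabilizes any plant that is close to one Lipschitz, sufficiently covered member of an otherwise arbitrary ensemble. Its gain is polynomial in the number of models. The exponent is proportional to the reciprocal of the prior coverage, and in the worst case no controller achieves a smaller order. The scheme simulates every model at every step, so its computation is still exponential in the number of parameters of a gridded family. It also needs bounds on $L$, $\gamma$ and $p$, and its constants are large. Removing these limitations, and treating semi-global cost domination, remain open.

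\section*{Generative AI Use}
This manuscript was produced by a generative AI system. It contains no numerical experiments.

\newpage
\appendix
\section*{Supporting Theoretical Results}

Lemmas~\ref{lem:cost} and~\ref{lem:plant} serve the upper bounds, and Lemmas~\ref{lem:lock} and~\ref{lem:code} serve the lower bounds. We also use the Chernoff bound: if $X$ counts the successes in $M$ independent trials, each with success probability at least $p$, then
\begin{equation}
\mathbb P(X<pM/2)\le e^{-pM/8}.
\label{eq:chernoff}
\end{equation}

\begin{lemma}[Rollout cost]\label{lem:cost}
For every model $i$, state $x$ and sequence $\bu\in\U^N$, the following hold.
\begin{enumerate}
\item $\|x\|^2\le J_i(x,\bu)\le\Gamma\|x\|^2$, and the same bounds hold for $F(x,\bu,w)$.
\item If $J_i(x,\bu)<\Gamma\|x\|^2$, then $\ell(x,u_0)<\Gamma\|x\|^2$ and $J_i(f_i(x,u_0),\mathsf S\bu)\le J_i(x,\bu)-\|x\|^2$.
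\item Under Assumption~\ref{ass:lip}, $\big|\sqrt{J_i(x,\bu)}-\sqrt{J_i(y,\bu)}\big|\le\Lambda\|x-y\|$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The term $k=0$ in \eqref{eq:cost} equals $\Gamma\|x\|^2$, and every other term is at least $\ell(x,u_0)\ge\|x\|^2$. For $x\ne0$, $F$ is a weighted harmonic mean of the $J_i$.

(2) The minimum is attained at some $k\ge1$, which gives the first claim. For the second, use the end time $k-1$ in the shifted rollout. This removes exactly $\ell(x,u_0)$ from the cost.

(3) The rollouts from $x$ and $y$ differ by at most $L^l\|x-y\|$ at step $l$. The square root of the $k$th term in \eqref{eq:cost} is the norm of the vector
\begin{equation}
\big(\sqrt{\ell(\hat x_0,u_0)},\dots,\sqrt{\ell(\hat x_{k-1},u_{k-1})},\ \sqrt\Gamma\,\|\hat x_k\|\big).
\label{eq:vec}
\end{equation}
Each of its first $k$ entries changes by at most $L^N\|x-y\|$, and the last by at most $\sqrt\Gamma L^N\|x-y\|$. The norm thus changes by at most $\Lambda\|x-y\|$, and so does its minimum over $k$.
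\end{proof}

\begin{lemma}[One step of the plant]\label{lem:plant}
Algorithm~\ref{alg} always gives $\|x_t\|^2+\|u_t\|^2\le\Gamma\|x_t\|^2$. If $f_{i_t}$ satisfies Assumption~\ref{ass:lip}, then
\begin{equation}
V_{t+1}\le e^{h-1}\max\{\|x_t\|^2,\ d_t^2/\eta^2\},
\label{eq:growth}
\end{equation}
and $i_t\notin\mathcal B_t$ whenever $d_t\le\eta\|x_t\|$.
\end{lemma}

\begin{proof}
Put $s:=\|x_t\|^2$. The first claim is clear if $\bu_t=0$. Otherwise $F(x_t,\bu_t,w_t)<F(x_t,0,w_t)\le\Gamma s$, because the zero sequence is listed first. Some model then has $J_i(x_t,\bu_t)<\Gamma s$, and Lemma~\ref{lem:cost}(2) gives $s+\|u_t\|^2\le\ell(x_t,u_t)<\Gamma s$.

Let $a:=\max\{\|x_t\|,d_t/\eta\}$. Then $\|e_t\|\le2\eta a$ and $\|x_t\|+\|u_t\|\le\sqrt{2\Gamma}\,a$. Since $2\eta\le1$ and $L\sqrt\Gamma\ge4$,
\[
\|x_{t+1}\|\le(L\sqrt{2\Gamma}+2\eta)a\le2L\sqrt\Gamma\,a .
\]
Hence $V_{t+1}\le\Gamma\|x_{t+1}\|^2\le4L^2\Gamma^2a^2=e^{h-1}a^2$.

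Finally, let $d_t\le\eta\|x_t\|$ and $J:=J_{i_t}(x_t,\bu_t)$. If $J=\Gamma s$, then $i_t\notin\mathcal B_t$ by definition. If $J<\Gamma s$, then Lemma~\ref{lem:cost}(2) and (3), with $\|e_t\|\le2\eta\sqrt s$, give
\[
J_{i_t}(x_{t+1},\mathsf S\bu_t)\le\big(\sqrt{J-s}+2\Lambda\eta\sqrt s\big)^2\le J-s+\big(4\Lambda\eta\sqrt\Gamma+4\Lambda^2\eta^2\big)s\le J-\frac s2 ,
\]
because $\Lambda\eta\sqrt\Gamma=1/10$.
\end{proof}

\begin{lemma}[The plants \eqref{eq:lock}]\label{lem:lock}
For every labeling $\theta$, the following hold.
\begin{enumerate}
\item The model $f_\theta$ is admissible with $L=20$, $\gamma=2$, $p=1/A$ and any $N$. It is covered by the rule that lists the $A$ sequences $(|x|z_a,0,\dots,0)$.
\item For $x=2^t$, the function $f_\theta(x,\cdot)$ depends only on $\theta(t)$. It equals $2x$ unless $\|u/x-z_{\theta(t)}\|<1/10$.
\item On $\{|x|\le r\}$, $f_\theta$ depends only on the labels $\theta(k)$ with $k\le\log_2r+1$.
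\end{enumerate}
\end{lemma}

\begin{proof}
The map $f_\theta$ is the minimum of two nonnegative $20$-Lipschitz functions, and it vanishes at the origin. For $x\ne0$, the input $|x|z_{\theta(k(x))}$ sends the state to zero at cost at most $2x^2$. This proves (1).

Only points $(x',u')\in\mathcal Z_\theta$ with $|x-x'|+\|u-u'\|<|x|/10$ affect $f_\theta(x,u)$. These satisfy $0.9|x|<|x'|<1.1|x|$, which proves (3). If $x=2^t$, they have $k(x')=t$ and $u'=x'z_{\theta(t)}$. The existence of such a point forces $\|u-xz_{\theta(t)}\|\le\|u-u'\|+|x-x'|<x/10$. This proves (2).
\end{proof}

\begin{lemma}[A set of words that avoids every guess]\label{lem:code}
Let $A\ge4$, $K\ge A^8$ and $T:=\lfloor\frac12(A-1)\log K\rfloor$. There are $K$ words in $\{1,\dots,A\}^T$ such that every $a\in\{1,\dots,A\}^T$ differs from one of them in all $T$ positions. Moreover, $T\ge\frac A4\log K$ and $4^T/K\ge\frac14K^{A/4}$.
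\end{lemma}

\begin{proof}
Draw the words independently and uniformly. One word differs everywhere from a given $a$ with probability $(1-1/A)^T\ge e^{-T/(A-1)}\ge K^{-1/2}$. By a union bound, the required property fails with probability at most $\exp(T\log A-\sqrt K)$. Since $\log K\le(4/e)K^{1/4}$ and $A^2\le K^{1/4}$,
\[
T\log A\le\tfrac2e\,(A\log A)\,K^{1/4}<A^2K^{1/4}\le\sqrt K .
\]
So suitable words exist. Next, $T\ge\frac{3A}8\log K-1\ge\frac A4\log K$. Finally, $4^T\ge\frac14K^{(A-1)\log2}$, and $(A-1)\log2-1\ge A/4$ for $A\ge4$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:cov}}

Put $\varepsilon:=1/(4N\Lambda)$. Divide the cube into $1/p$ equal cubic cells. Their side is at most $\varepsilon/\sqrt m$. We show that for every $x$ there is a cell all of whose points $\bv$ satisfy $J_i(x,\bu(x,\bv))\le\gamma\|x\|^2$. This is clear for $x=0$, so let $x\ne0$.

\textbf{(1)} Take a trajectory $(x_l^\star,u_l^\star)$ of $f$ from $x$ with $\sum_{l=0}^N\ell(x_l^\star,u_l^\star)\le\gamma_0\|x\|^2$. Some $k\in\{1,\dots,N\}$ has $\|x_k^\star\|^2\le\gamma_0\|x\|^2/N$. Since $N\ge\Gamma$,
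\[
\sum_{l<k}\ell(x_l^\star,u_l^\star)+\Gamma\|x_k^\star\|^2\le2\gamma_0\|x\|^2 .
\]
The vector $(u_0^\star,\dots,u_{N-1}^\star)/\|x\|$ lies in the cube. Let $\bv$ be in its cell and put $\bu:=\bu(x,\bv)$. Projection onto $\U$ is nonexpansive, so $\|u_l-u_l^\star\|\le\varepsilon\|x\|$ for all $l<N$.

\textbf{(2)} Let $\hat x_l$ be the rollout of $\bu$ under $f_i$, and put $\delta_l:=\|\hat x_l-x_l^\star\|$. We have $\|x_l^\star\|+\|u_l^\star\|\le\sqrt{2\gamma_0}\|x\|$ and $\nu\sqrt{2\gamma_0}\le\varepsilon$. Assumption~\ref{ass:lip} and \eqref{eq:close} therefore give
\[
\delta_{l+1}\le L(\delta_l+\varepsilon\|x\|)+\varepsilon\|x\|\le L(\delta_l+2\varepsilon\|x\|),
\]
and hence $\delta_l\le2lL^l\varepsilon\|x\|$. Compare the vectors \eqref{eq:vec} of the two trajectories. Each of the first $k$ entries differs by at most $2NL^N\varepsilon\|x\|$, and the last by at most $\sqrt\Gamma$ times this. The vectors thus differ by at most $2N\Lambda\varepsilon\|x\|=\|x\|/2$, and
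\[
\sqrt{J_i(x,\bu)}\le\big(\sqrt{2\gamma_0}+\tfrac12\big)\|x\|\le2\sqrt{\gamma_0}\,\|x\|=\sqrt\gamma\,\|x\| .
\]
Each cell has probability $p$, so Assumption~\ref{ass:cov} holds.

\textbf{(3)} By \eqref{eq:chernoff} and a union bound, all cells contain at least $pM/2$ of the $\bv^{(j)}$ with probability at least $1-e^{-pM/8}/p\ge1-\delta$. This event does not depend on $x$ or on the model, and on it the rule covers every model under consideration. \qed

\section*{Proof of Proposition~\ref{prop:step}}

Write $s:=\|x_t\|^2$. From \eqref{eq:par} and \eqref{eq:update} we have $\alpha\le b\le1/(64\gamma^2)$ and $Z_t\le1$.

\textbf{(1) Regular steps.} Let the step be regular and $s>0$. If $x_{t+1}=0$, there is nothing to prove, so let $x_{t+1}\ne0$.

The models outside $\mathcal A_t$ have total weight at least $1/2$. Each of them meets the bound $\gamma s$ on at least a fraction $p/2$ of the samples. By averaging over the samples, there is an index $j$ for which $\mathcal I:=\{i:J_i(x_t,\bu^{(j)})\le\gamma s\}$ has $w_t(\mathcal I)\ge p/4=q$. The vector $w_t$ conditioned on $\mathcal I$ is feasible in \eqref{eq:F}, so $F(x_t,\bu^{(j)},w_t)\le\gamma s$. Both $\bu^{(j)}$ and $\bar\bu_t$ are candidates, and therefore
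\begin{equation}
F_t:=F(x_t,\bu_t,w_t)\le\min\{\gamma s,\ V_t\}.
\label{eq:Ft}
\end{equation}

Let $Q$ attain the maximum in \eqref{eq:F} for $\bu_t$, and put
\[
y_i:=\frac{s}{J_i(x_t,\bu_t)}\in[1/\Gamma,1],\qquad Y:=\sum_iQ_iy_i=\frac s{F_t}\ge\frac1\gamma .
\]
Let $\mathcal D:=\{i\notin\mathcal B_t:y_i>1/\Gamma\}$ and $Y_{\mathcal D}:=\sum_{i\in\mathcal D}Q_iy_i$. The models with $y_i=1/\Gamma$ contribute at most $1/\Gamma$ to $Y$. Those in $\mathcal B_t$ contribute at most $w_t(\mathcal B_t)/q\le b/q=1/\Gamma$. Since $2/\Gamma=1/(8\gamma^2)$,
\begin{equation}
Y_{\mathcal D}\ge Y-\frac1{8\gamma^2}\ge\Big(1-\frac1{8\gamma}\Big)Y\ge\frac7{8\gamma}.
\label{eq:YD}
\end{equation}

For $i\in\mathcal D$, definition \eqref{eq:B} gives $J_i(x_{t+1},\bar\bu_{t+1})\le J_i(x_t,\bu_t)-s/2$. Hence
\[
\frac{s}{J_i(x_{t+1},\bar\bu_{t+1})}\ge\frac{y_i}{1-y_i/2}\ge y_i+\frac{y_i^2}2 .
\]
For these $i$ we also have $w_{t+1,i}\ge\kappa w_{t,i}$, where $\kappa:=(1-\alpha)(1-b)\ge1-1/(32\gamma)$. The vector with entries $\kappa Q_i\mathbf 1\{i\in\mathcal D\}$ thus has sum at most one and is bounded by $w_{t+1}/q$. The entries of $w_{t+1}/q$ sum to more than one, so this vector can be increased to a feasible point of \eqref{eq:F} for $w_{t+1}$. The Cauchy--Schwarz inequality gives $\sum_{i\in\mathcal D}Q_iy_i^2\ge Y_{\mathcal D}^2$. Together with \eqref{eq:YD}, this yields
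\[
\frac{s}{V_{t+1}}\ge\kappa Y_{\mathcal D}\Big(1+\frac{Y_{\mathcal D}}2\Big)
\ge\Big(1-\frac1{32\gamma}\Big)\Big(1-\frac1{8\gamma}\Big)\Big(1+\frac7{16\gamma}\Big)Y .
\]
For $\gamma\ge1$, the last two brackets have product at least $1+1/(4\gamma)$, and all three have product at least $1+1/(5\gamma)\ge e^{1/(6\gamma)}$. Since $Y=s/F_t$, we obtain $V_{t+1}\le e^{-1/(6\gamma)}F_t$. Now apply \eqref{eq:Ft}. This argument uses only $0\le\alpha\le b$.

\textbf{(2) Other steps.} By \eqref{eq:update}, $Z_t\le1-b\,w_t(\mathcal A_t)$ and $Z_t\le1-w_t(\mathcal B_t)/2$. If the step is not regular, one of these bounds is at most $1-b/2$.

\textbf{(3) The Lyapunov inequality.} If $d_t>\eta\|x_t\|$, then \eqref{eq:sandwich} and \eqref{eq:growth} give $\Psi_{t+1}\le Ge^hd_t^2/\eta^2$, which suffices. Let $d_t\le\eta\|x_t\|$. If $x_t=0$, then $V_{t+1}=0$ by \eqref{eq:growth}, so let $x_t\ne0$. We claim that
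\begin{equation}
V_{t+1}Z_t^c\le e^{-1/(6\gamma)}V_t .
\label{eq:VZ}
\end{equation}
On a regular step this follows from (1) and $Z_t\le1$. On any other step, (2) gives $Z_t^c\le e^{-cb/2}=e^{-h}$, and \eqref{eq:growth} gives $V_{t+1}\le e^{h-1}V_t$. The product is at most $e^{-1}V_t$, which proves the claim.

Put $\chi:=\mathbf 1\{i_t\in\mathcal A_t\}$. Lemma~\ref{lem:plant} gives $i_t\notin\mathcal B_t$, so $w_{t+1,i_t}\ge(1-\alpha)(1-b)^\chi w_{t,i_t}/Z_t$. We have $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$, $2\alpha c=1/(12\gamma)$ and $2bc=4h$. Hence
\[
w_{t+1,i_t}^{-c}\le e^{1/(12\gamma)+4h\chi}\,Z_t^c\,w_{t,i_t}^{-c}.
\]
Multiplying by $V_{t+1}$ and using \eqref{eq:VZ} proves \eqref{eq:drift} when $i_{t+1}=i_t$. A change of index costs at most a factor $G$, because $1\le w_{t+1,i}^{-c}\le G$ for all $i$. \qed

\section*{Proof of Theorem~\ref{thm:main}}

Let $\mathcal F_t$ denote the history before the samples of step $t$ are drawn. It determines $x_t$, $\bar\bu_t$ and $w_t$, and hence $\Psi_t$. Assumption~\ref{ass:cov}, \eqref{eq:chernoff} and $M\ge40h/p$ give $\mathbb P(i_t\in\mathcal A_t\mid\mathcal F_t)\le e^{-5h}$. Since $e^h\ge24\gamma$,
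\[
\E\big[e^{4h\mathbf 1\{i_t\in\mathcal A_t\}}\mid\mathcal F_t\big]\le1+e^{-h}\le e^{1/(24\gamma)}.
\]
Taking conditional expectations in \eqref{eq:drift} yields
\begin{equation}
\E[\Psi_{t+1}\mid\mathcal F_t]\le\rho\,G^{\mathbf 1\{i_{t+1}\ne i_t\}}\Psi_t+\frac{Ge^h}{\eta^2}\,\E[d_t^2\mid\mathcal F_t].
\label{eq:mean}
\end{equation}

\textbf{(1)} For a constant index, take expectations in \eqref{eq:mean}, iterate, and use \eqref{eq:sandwich} at times $0$ and $t$.

\textbf{(2)} If also $d_t\equiv0$, then $\rho^{-t}\Psi_t$ is a nonnegative supermartingale. By the maximal inequality, it stays at most $\Psi_0/\delta$ for all $t$ with probability at least $1-\delta$. The claim follows from \eqref{eq:sandwich}.

If Assumption~\ref{ass:cov} holds only for $\|x\|\le r$, apply the same argument to the process stopped at the first time that $\|x_t\|>r$. When $G\Gamma\|x_0\|^2\le\delta r^2$, the resulting bound shows that this time is infinite on the event in question.

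\textbf{(3)} Any $j$ consecutive steps contain at most $1+j/\tau$ changes of index. Since $G^{1/\tau}\le\rho^{-1/2}$, the product of the corresponding $j$ factors in \eqref{eq:mean} is at most $G\rho^{j/2}$. Iterate as in (1). \qed

\section*{Proof of Corollary~\ref{cor:param}}

The standard volume bound gives $K\le(1+2L_\Theta/\nu)^D$. Some member $f_i$ of the net satisfies \eqref{eq:close} with $f=f_{\theta^\star}$, and it is admissible by Proposition~\ref{prop:cov}. By the first claim of Lemma~\ref{lem:plant}, its mismatch along the closed loop is at most $\nu\sqrt{2\Gamma}\|x_t\|\le\eta\|x_t\|$. So \eqref{eq:plant} holds with this constant index and $d_t=\|\xi_t\|$, and Theorem~\ref{thm:main} applies. Finally, $\log G=c\log(24\gamma cK)$, and $\gamma$, $c$ and $\nu$ depend only on $L$, $\gamma_0$ and $m$. \qed

\section*{Proof of Proposition~\ref{prop:fixed}}

\textbf{(1)} The rule covers $f_{i_t}$, so $i_t\notin\mathcal A_t$ at every step. Inequality \eqref{eq:drift} then implies \eqref{eq:mean} without expectations, and the same iterations apply.

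\textbf{(2)} Call a step active if $\eta\|x_t\|\ge\bar d$. On an active step $d_t\le\eta\|x_t\|$, so the correct model lies in neither $\mathcal A_t$ nor $\mathcal B_t$. Its weight is therefore divided by $Z_t\le1$. On the other steps it is unchanged. This weight starts at $1/K$ and never exceeds one. By Proposition~\ref{prop:step}(2), at most $(2/b)\log K$ active steps fail to be regular.

Consider the steps after the last of these. On active steps, Proposition~\ref{prop:step}(1) applies, since its proof allows $\alpha=0$. On the other steps, \eqref{eq:growth} applies. Thus
\[
V_{t+1}\le\max\big\{e^{-1/(6\gamma)}V_t,\ e^h\bar d^{\,2}/\eta^2\big\},
\]
and the claim follows from $\|x_t\|^2\le V_t$. \qed

\section*{Proof of Theorem~\ref{thm:lower}}

\textbf{(1) The ensemble.} Let $A:=1/p$. The balls of radius $1/2$ around a maximal $1/2$-separated subset of the unit ball of $\R^m$ cover that ball. Such a subset therefore has at least $2^m\ge A$ points, and we choose $z_1,\dots,z_A$ among them. Take $T$ and the $K$ words of Lemma~\ref{lem:code}, with positions numbered $0,\dots,T-1$. Extend each word periodically to a labeling of $\mathbb Z$, and take the models \eqref{eq:lock} and the prior of Section~\ref{sec:ex}. The models are admissible by Lemma~\ref{lem:lock}(1).

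\textbf{(2) The guesses of the controller.} Fix a controller and feed it the fictitious observations $x_t=2^t$. Its inputs $u_t$ are then functions of its random seed alone. At most one label $a$ satisfies $\|2^{-t}u_t-z_a\|<1/10$. Let $a_t$ be this label, or $1$ if there is none.

For each of the first $j$ blocks of $T$ steps, select the first word that differs from $(a_t)$ throughout the block. This defines a random element of $\{1,\dots,K\}^j$. Some value has probability at least $K^{-j}$. Fix that value as the index sequence on these blocks, and keep the index constant afterwards.

\textbf{(3) The closed loop.} Consider a seed that leads to the selected value. We show by induction that the actual state is $x_t=2^t$ for $t\le jT$. If this holds up to time $t<jT$, then the controller applies the same $u_t$ as in step (2). The active model has $\theta(t)\ne a_t$, so $\|2^{-t}u_t-z_{\theta(t)}\|\ge1/10$. Lemma~\ref{lem:lock}(2) gives $x_{t+1}=2^{t+1}$. By Lemma~\ref{lem:code},
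\[
\E\,x_{jT}^2\ge K^{-j}4^{jT}\ge\big(\tfrac14K^{A/4}\big)^j ,
\]
which is \eqref{eq:lower}. \qed

\section*{Proof of Corollary~\ref{cor:entropy}}

\textbf{(1)} The hypothesis says that $\mathcal H(\mathcal F)<2/c$, so $K(r)^c/r^2\to0$ along some sequence $r\to\infty$. After observing $x_0$, the controller chooses $r$ with $K(r)<\infty$ and $\Gamma(K(r)/\alpha)^c\|x_0\|^2\le r^2$. It runs Algorithm~\ref{alg} with the batch rule, using the $K(r)$ members in the definition of $K(r)$ as its ensemble.

Let $f_i$ be a member of this ensemble that approximates $f$. Lemma~\ref{lem:plant} gives $\|u_t\|^2\le\Gamma\|x_t\|^2$. So \eqref{eq:plant} holds with index $i$ and $d_t=0$ as long as $\|x_t\|\le r$. By \eqref{eq:sandwich}, \eqref{eq:drift} and induction, $\|x_t\|^2\le\rho^t\Psi_0\le\rho^tr^2$ for all $t$.

\textbf{(2)} Let $A:=1/p$ and $K_0:=A^8$. Take the points $z_a$, the integer $T$ and the $K_0$ words from the proof of Theorem~\ref{thm:lower}. Let $\mathcal F$ consist of the plants \eqref{eq:lock} whose labeling is $1$ at negative scales and an arbitrary concatenation of these words at the scales $0,1,2,\dots$ By Lemma~\ref{lem:lock}(1), the family satisfies the standing hypotheses. Lemma~\ref{lem:lock}(3) gives $K(r)\le K_0^{1+(\log_2r+1)/T}$ for $r\ge1$. Hence
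\[
\mathcal H(\mathcal F)\le\frac{\log K_0}{T\log2}\le\frac{4p}{\log2}\le6p .
\]
For a deterministic controller, the labels $(a_t)_{t\ge0}$ in the proof of Theorem~\ref{thm:lower} are deterministic. Concatenate words that avoid them block by block. The resulting member of $\mathcal F$ has $x_t=2^t$ for all $t$ when started at $x_0=1$. \qed

\end{document}
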